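# Hiding Small Models: Undetectable Upscaling and Backdoors That Survive Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whoever supplies the random initialization of a neural network can tamper with it. Goldwasser, Kim, Vaikuntanathan and Zamir used this to plant white-box undetectable backdoors in random feature models. They asked whether other training algorithms can be backdoored, and whether such backdoors can persist under gradient-based training. We answer both questions for deep multilayer perceptrons in the feature-learning regime, assuming that a planted sparse vector problem is hard. The hidden object can be an entire network. Building on copy-and-perturb model upscaling, we embed any small ReLU network in a wide initialization that is computationally indistinguishable from a Gaussian one. After every layer has been trained, for instance by Adam under $\mu$P with any fixed learning-rate budget, the wide network still evaluates the small one on a secret perturbation of its input. The perturbation can be exponentially small in the depth. We also show that a computational assumption is necessary.

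## 1 Introduction

Neural networks are often trained by one party and used by another. The user may inspect the weights and even replay the training run, but the initial weights can only be tested for looking random. It is natural to ask what can be concealed in an initialization that passes every efficient test.

Goldwasser et al. (2022) showed that it can conceal a *backdoor*: a secret small perturbation that controls the predicted label. Their backdoors are *white-box undetectable*, meaning undetectable given all the weights. They apply to models with one frozen layer of random features. The introduction of that paper leaves open whether other popular training algorithms can be backdoored, and whether white-box backdoors can be made persistent to gradient descent.

Feature learning, as realized by the maximal update parametrization ($\mu$P; Yang and Hu, 2021), presents two obstacles. Training changes each weight matrix by as much as its own operator norm, so planted structure may be overwritten. Also, the Lipschitz constant of the network is bounded independently of its width, so high dimension alone does not make small perturbations effective.

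We overcome both with an idea from *model upscaling*. Ma et al. (2026) initialize a wide network by copying the neurons of a narrow one and adding noise at the scale of a random initialization. They show that the signal of the narrow network survives this noise. We choose the copies and the noise so that the upscaling cannot be seen.

> Every small ReLU network can be upscaled into an initialization that looks Gaussian to all efficient tests, and the wide network still runs it after all layers have been trained.

The **first contribution** (Section 2) is a deterministic persistence bound. If a wide *host* contains many widened copies of a narrow *guest*, then a bounded weight update and a clean input can together disturb only a bounded number of the copies.

The **second contribution** (Section 3) is a planting algorithm. Our main result, Theorem 3.7, gives it three guarantees.

1. Its output is computationally indistinguishable from a Gaussian initialization.
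2. The trained host evaluates the guest on a secret linear encoding, amplified exponentially in the depth. A one-neuron guest gives a backdoor.
3. This holds for all bounded updates simultaneously. The planter need not know the data or the optimizer, and the trainer may even know the secret.

The **third contribution** (Section 4) shows that this sensitivity is created by the planting. Honestly initialized ReLU networks do not have it at inputs with stable activations, throughout a ball of constant radius around initialization.

To our knowledge, no published construction gives an undetectable initialization whose backdoor survives feature learning, or whose forward pass runs an arbitrary hidden network. Appendix A discusses related work.

**Notation.** The wide spaces $\mathbb R^d$ and $\mathbb R^n$ carry the normalized inner product $\langle u,v\rangle=u^\top v/\dim$. All other spaces carry the Euclidean one. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $^*$ denote the resulting vector or operator norm, Hilbert–Schmidt norm and adjoint. The unnormalized spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The operations $u_+=\max(u,0)$, $u_-=(-u)_+$ and $|u|$ act entrywise. Unless stated otherwise, $C$ is an absolute constant that may change between lines. *Efficient* means randomized polynomial time with polynomial advice. As is customary, we ignore the rounding of real numbers.

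## 2 Narrow networks inside wide ones

The host has input dimension $n_0=d\le n$ and hidden widths $n_1=\dots=n_L=n$. With parameters $\theta=(W^{(1)},\dots,W^{(L)},a)$ and input $x^{(0)}=x$, it computes
$$h^{(\ell)}=W^{(\ell)}x^{(\ell-1)},\qquad x^{(\ell)}=\phi(h^{(\ell)}),\qquad f_\theta(x)=\langle a,x^{(L)}\rangle .$$
The activation $\phi$ is 2-Lipschitz and satisfies $|\phi(s)-s_+|\le1$. This covers ReLU, GELU, SiLU, ELU and softplus.

The *honest initialization* has independent entries, distributed as $\mathcal N(0,\sigma^2/n_{\ell-1})$ in $W^{(\ell)}$ and $\mathcal N(0,1)$ in $a$. We assume $\sigma>1$. The usual choice is $\sigma=\sqrt2$.

### 2.1 Warm-up: exact widening

A *widening map* $E:\mathbb R^P\to\mathbb R^n$ has columns $\mathbf 1_{S_\alpha}/\|\mathbf 1_{S_\alpha}\|$, where $S_1,\dots,S_P\subset[n]$ are disjoint nonempty groups of neurons. It is an isometry, and $(Ey)_+=Ey_+$.

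Suppose that $E^{(0)}$ is linear, that $E^{(1)},\dots,E^{(L)}$ are widening maps, and that
$$W^{(\ell)}E^{(\ell-1)}=\sigma E^{(\ell)}O^{(\ell)}\tag{1}$$
for some $P\times P$ matrices $O^{(\ell)}$. By induction, a ReLU host on input $E^{(0)}z$ has preactivations $\sigma^\ell E^{(\ell)}y^{(\ell)}$. Here $y^{(\ell)}$ are the preactivations of the narrow network with weights $O^{(\ell)}$.

This is the static equivalence of Chen et al. (2016) and Ma et al. (2026). For groups of equal size $k$, one solution of (1) is their widened matrix $\sigma k^{-1}O^{(\ell)}\otimes\mathbf 1_k\mathbf 1_k^\top$, padded with zeros.

Two features of (1) matter here. It leaves $W^{(\ell)}$ free outside a $P$-dimensional subspace, so there is room for noise. It also amplifies. The choice $\sigma=\sqrt2$ compensates for ReLU removing half the energy of a typical signal, whereas a nonnegative signal loses none.

### 2.2 Extension to general guests

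We will only be able to conceal orthogonal matrices $O^{(\ell)}$. This costs no generality. A *guest* is a scalar ReLU network
$$g(z)=H^{(K)}\big(H^{(K-1)}\cdots(H^{(1)}z)_+\cdots\big)_+,\qquad z\in\mathbb R^q,$$
with nonzero weight matrices and all widths at most $q$, where $q\ge2$. Biases can be represented through an extra input coordinate. Put $\Lambda=\sqrt2\prod_\ell\|H^{(\ell)}\|_2$ and $w=(K+1)q$.

**Lemma 2.1 (Orthogonal form).** *For every $L>K$ there are orthogonal $w\times w$ matrices $A^{(1)},\dots,A^{(L)}$ such that the vectors*
$$y^{(1)}=A^{(1)}(z,0),\qquad y^{(\ell+1)}=A^{(\ell+1)}y^{(\ell)}_+$$
*satisfy $\|y^{(\ell)}\|\le\|z\|$, $y^{(L)}\ge0$, $y^{(L)}_1=g(z)_+/\Lambda$ and $y^{(L)}_2=g(z)_-/\Lambda$.*

*Proof.* Replace the row $H^{(K)}$ by the two rows $\pm H^{(K)}$. Pad every matrix with zeros to size $q\times q$ and divide it by its norm. For each resulting contraction $H$, the dilation
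$$\begin{pmatrix}H&(I-HH^\top)^{1/2}\\(I-H^\top H)^{1/2}&-H^\top\end{pmatrix}$$
of Halmos (1950) is orthogonal.

Split $\mathbb R^w$ into registers $0,\dots,K$ of size $q$. For $\ell\le K$, let $A^{(\ell)}$ apply the $\ell$-th dilation to registers $0$ and $\ell$ and fix the others. Register $\ell$ is zero before layer $\ell$, so register $0$ carries out the rescaled guest computation. For $\ell>K$, take $A^{(\ell)}=I$. ∎

### 2.3 Extension to trained hosts

Training perturbs (1), and a clean input can switch off the neurons that the guest uses. We handle both by redundancy. Take $J$ copies of the guest, so that
$$P=Jw,\qquad O^{(\ell)}=I_J\otimes A^{(\ell)}.$$
For a matrix $X$ with $P$ columns, $X_j$ denotes the block of $w$ columns belonging to copy $j$. Write $V_jz=E^{(0)}_j(z,0)$ for $z\in\mathbb R^q$.

**Proposition 2.2 (Persistence).** *Let $E^{(1)},\dots,E^{(L-1)}$ be widening maps, and let $E^{(0)},E^{(L)}$ be arbitrary linear maps. Suppose that $D\ge\sigma$ and that, for every $\ell$,*
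$$\|W^{(\ell)}\|\le D,\qquad \|\Xi^{(\ell)}\|_{\rm HS}\le D,\qquad\text{where }\ \Xi^{(\ell)}=W^{(\ell)}E^{(\ell-1)}-\sigma E^{(\ell)}O^{(\ell)}.$$
*For an input with $\|x\|\le1$, define*
$$r_j^{(\ell)}=\sup_{\|z\|\le1}\big\|h^{(\ell)}(x+V_jz)-h^{(\ell)}(x)-\sigma^\ell E_j^{(\ell)}y^{(\ell)}(z)\big\|.$$
*Then $\big(\sum_j(r_j^{(L)})^2\big)^{1/2}\le2L(2D)^L$.*

The bound does not depend on $J$, $w$ or $n$.

*Proof.* Write $h^{(\ell)}=h^{(\ell)}(x)$. Since $\|\phi(h)\|\le\|h\|+1$, induction gives $\|h^{(\ell)}\|\le(2D)^\ell$. For real $h$ and $s$,
$$|\phi(h+s)-\phi(h)-s_+|\le(|h|+2)\,\mathbf 1\{s\ne0\},$$
because $(h+s)_+-s_+$ and $h_+$ both lie between $0$ and $h$.

Fix $\ell<L$, and let $T_j$ be the union of the groups of copy $j$ in layer $\ell$. Apply the inequality entrywise with $s=\sigma^\ell E^{(\ell)}_jy^{(\ell)}$. This vector is supported on $T_j$, and its positive part is $\sigma^\ell E^{(\ell)}_jy^{(\ell)}_+$. As $\phi$ is 2-Lipschitz,
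$$\big\|x^{(\ell)}(x+V_jz)-x^{(\ell)}(x)-\sigma^\ell E_j^{(\ell)}y_+^{(\ell)}\big\|\le2r_j^{(\ell)}+\big\|(|h^{(\ell)}|+2)\mathbf 1_{T_j}\big\|.$$
Multiplying by $W^{(\ell+1)}$ gives
$$r_j^{(\ell+1)}\le2Dr_j^{(\ell)}+D\big\|(|h^{(\ell)}|+2)\mathbf 1_{T_j}\big\|+\sigma^\ell\|\Xi_j^{(\ell+1)}\|.$$

The sets $T_j$ are disjoint, and $\sum_j\|\Xi_j\|^2\le\|\Xi\|_{\rm HS}^2$. Hence $\varrho_\ell=(\sum_j(r_j^{(\ell)})^2)^{1/2}$ satisfies $\varrho_1\le D$ and
$$\varrho_{\ell+1}\le2D\varrho_\ell+D\big((2D)^\ell+2\big)+\sigma^\ell D\le2D\varrho_\ell+3D(2D)^\ell .$$
The claim follows by induction. ∎

## 3 Training from planted initialization

It remains to make (1) hold approximately for weights that look Gaussian, and to connect the guest to the output.

### 3.1 Planting algorithm

For $0<\rho\le1/2$, let $\nu_\rho$ be the law of
$$\frac{b-\rho}{\sqrt\rho}+\sqrt\rho\,\xi,\qquad b\sim\mathrm{Bernoulli}(\rho),\quad\xi\sim\mathcal N(0,1)\ \text{ independent}.$$
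It has mean $0$ and variance $1$. For small $\rho$, a vector with such entries is close to a normalized indicator vector.

In the *planted sparse vector problem* one observes $N$ samples in $\mathbb R^m$. Under the null law they are independent standard Gaussians. Under the planted law, a uniformly random unit vector $\omega$ is drawn first. The samples are then independent, with law $\nu_\rho$ along $\omega$ and an independent standard Gaussian component on $\omega^\perp$. The *advantage* of a test is the absolute difference of its acceptance probabilities under the two laws.

**Assumption 3.1.** There is $\eta\in(0,1/10]$ with the following property. Along any sequence of parameters with $m\to\infty$, $N\le m^{1+\eta}$ and $m^{-\eta}\le\rho\le1/2$, no efficient test has advantage tending to $1$.

This is an instance of non-Gaussian component analysis with nearly linearly many samples. Closely related hardness conjectures appear in Bandeira et al. (2020b) and Mao and Wein (2021). Appendix D proves that low-degree polynomials fail throughout this range.

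**Algorithm 1 (Undetectable upscaling).**

*Input:* a guest $g$, host dimensions $d,n,L$, a number of copies $J$ and a threshold $\tau\ge0$. Put $P=Jw$, $\rho=P^{-2}$, $m=\lfloor d/P^2\rfloor$ and $p=Pm$.

**Step 1.** Draw $N=LPn$ planted samples with secret $\omega$. Use them as the rows of $n\times m$ matrices $Y^{(\ell)}_\alpha$, indexed by $\ell\in[L]$ and $\alpha\in[J]\times[w]$.

**Step 2.** Draw $a_0\sim\mathcal N(0,I_n)$ and put $I_\pm=\{i:\pm a_{0,i}>\tau\}$. For each $j$, replace the rows $I_+$ of $Y^{(L)}_{(j,1)}$ and the rows $I_-$ of $Y^{(L)}_{(j,2)}$ by fresh standard Gaussians.

**Step 3.** Concatenate the $Y_\alpha^{(\ell)}$ into $B^{(\ell)}\in\mathbb R^{n\times p}$, and put $Q^{(\ell)}=B^{(\ell)}(B^{(\ell)\top}B^{(\ell)})^{-1/2}$. Fix any $Q^{(0)}\in\mathbb R^{d\times p}$ with $Q^{(0)\top}Q^{(0)}=I$.

**Step 4.** With fresh standard Gaussian matrices $G^{(\ell)}$, set
$$W_0^{(\ell)}=\frac{\sigma}{\sqrt{n_{\ell-1}}}\Big[B^{(\ell)}(O^{(\ell)}\otimes I_m)Q^{(\ell-1)\top}+G^{(\ell)}\big(I-Q^{(\ell-1)}Q^{(\ell-1)\top}\big)\Big].$$

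*Output:* the initialization $\theta_0=(W_0^{(1)},\dots,W_0^{(L)},a_0)$ and the keys $V_1,\dots,V_J$. The keys are read off from the isometry $E^{(0)}=\sqrt d\,Q^{(0)}\Omega$, where $\Omega=I_P\otimes\omega$.

Steps 2–4 do not use $\omega$, so they can be run on samples from either law. We describe the two outcomes in turn.

**Proposition 3.2 (Null samples give an honest initialization).** *On null samples, Steps 2–4 produce exactly the honest initialization.*

*Proof.* Condition on $a_0$ and on all randomness of the layers below $\ell$. This fixes $Q=Q^{(\ell-1)}$. Since $O^{(\ell)}$ is orthogonal, $B^{(\ell)}(O^{(\ell)}\otimes I_m)$ and $G^{(\ell)}$ are independent standard Gaussian matrices. The bracket in Step 4 therefore has independent centered Gaussian rows with covariance $QQ^\top+(I-QQ^\top)=I$. ∎

For planted samples, put $U^{(\ell)}=B^{(\ell)}\Omega$. Given $a_0$, its entries are independent with law $\nu_\rho$, except for the Gaussian entries created in Step 2. Write $U^{(L)}=\Gamma+U'$, where $\Gamma$ holds those Gaussian entries and $U'$ holds the rest. Let $F=\Gamma_+-\mathbb E[\Gamma_+\mid a_0]$ and $E^{(L)}=U^{(L)}$.

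**Proposition 3.3 (Planted samples give an upscaled guest).** *Let $P$ exceed an absolute constant and let $d\ge P^2$. With probability at least $1-CL(P^6/n+e^{-m/2})$, there are widening maps $E^{(1)},\dots,E^{(L-1)}$ such that, for every $\ell$,*
$$\|W_0^{(\ell)}\|\le5\sigma,\qquad\big\|W_0^{(\ell)}E^{(\ell-1)}-\sigma E^{(\ell)}O^{(\ell)}\big\|_{\rm HS}\le C\sigma,$$
*and moreover $\|F\|\le2$ and $\|\,|U'|\,\|\le2$.*

The proof is in Appendix B. It rests on the identity $(O\otimes I_m)\Omega=\Omega O$, which lets the algorithm apply the guest's weights to groups of neurons that it cannot identify.

Step 2 is what connects the guest to the output. Sparse signals are nearly invisible to an averaging readout. The two output neurons of the guest are instead spread over the large sets $I_\pm$. For a readout $a$, define
$$\kappa_\pm(a)=\pm\langle a,\mathbf 1_{I_\pm}\rangle/\sqrt{2\pi}.$$

**Proposition 3.4 (The trained host runs the guest).** *Let $R\ge0$ and $D=C(\sigma+R)$. On the event of Proposition 3.3, the following holds for every $\theta$ with $\max_\ell\|W^{(\ell)}-W_0^{(\ell)}\|_{\rm HS}\le R$ and every $\|x\|\le1$. All but $36L^2(2D)^{2L}$ indices $j$ satisfy*
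$$\sup_{\|z\|\le1}\Big|f_\theta(x+V_jz)-\frac{\sigma^L}{\Lambda}\big(\kappa_+(a)\,g(z)_+-\kappa_-(a)\,g(z)_-\big)\Big|\le\|a\|\big(2+\|h^{(L)}(x)\|\big).\tag{2}$$

*Proof.* We may assume $a\ne0$. The maps $E^{(0)},\dots,E^{(L-1)}$ are isometries, so training adds at most $R$ to each of the two norms in Proposition 2.2. That proposition therefore applies.

Write $y=y^{(L)}(z)$ and $U=U^{(L)}$. Since $|\phi(h+s)-s_+|\le1+|h|$,
$$\big|f_\theta(x+V_jz)-\sigma^L\langle a,(U_jy)_+\rangle\big|\le\|a\|\big(1+\|h^{(L)}(x)\|+r_j^{(L)}\big).$$

Each row of $\Gamma_j$ has at most one nonzero entry, and $y\ge0$. Consequently,
$$(\Gamma_jy)_+=(\Gamma_j)_+\,y=\frac{y_1\mathbf 1_{I_+}+y_2\mathbf 1_{I_-}}{\sqrt{2\pi}}+F_jy .$$
Also $|(U_jy)_+-(\Gamma_jy)_+|\le|U'_j|\,y$ entrywise. Using $\|y\|\le1$, we obtain
$$\big|\langle a,(U_jy)_+\rangle-(\kappa_+y_1-\kappa_-y_2)\big|\le e_j,\qquad e_j=\|F_j^*a\|+\big\|\,|U_j'|^*|a|\,\big\|.$$

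The bounds on $F$ and $|U'|$ give $(\sum_je_j^2)^{1/2}\le4\|a\|$. Hence the numbers $\zeta_j=r_j^{(L)}+\sigma^Le_j/\|a\|$ satisfy $\sum_j\zeta_j^2\le36L^2(2D)^{2L}$. By Lemma 2.1, inequality (2) holds whenever $\zeta_j\le1$. ∎

### 3.2 Main result

**Definition 3.5 (Bounded training).** The set $\mathcal T_R(\theta_0)$ consists of all $\theta$ with $\max_\ell\|W^{(\ell)}-W_0^{(\ell)}\|_{\rm HS}\le R$ and $\max_i|a_i-a_{0,i}|\le R$.

**Example 3.6 (Adam under $\mu$P).** At step $t$, use the learning rate $\gamma_t/n_{\ell-1}$ for $W^{(\ell)}$ and $\gamma_t$ for $a$. If $\beta_1^2<\beta_2$, Cauchy–Schwarz bounds each entry of Adam's normalized update by $u_*=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. A matrix with entries at most $R/n_{\ell-1}$ in absolute value has $\|\cdot\|_{\rm HS}\le R$. So the whole run lies in $\mathcal T_R(\theta_0)$ with $R=u_*\sum_t\gamma_t$, for any data, loss and number of steps. The same argument covers sign descent and every other bounded entrywise update rule.

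The constant $R$ is arbitrary, so the updates may be much larger in operator norm than the initial weights.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds, and fix $\sigma>1$ and $R\ge0$. There are $c,\kappa>0$ such that the following holds as $n\to\infty$. Let $n^{1-c}\le d\le n$, and let $g$ be a guest with $q\le n^c$ and $K<L\le c\log n$. For suitable $J$ and $\tau$, Algorithm 1 runs in polynomial time and outputs $\theta_0$ and isometries $V_1,\dots,V_J:\mathbb R^q\to\mathbb R^d$ with these properties.*

1. ***Undetectability.*** *Every efficient test, even one that knows $g$, distinguishes $\theta_0$ from the honest initialization with advantage at most $n^{-c}$ for all large $n$.*
2. ***Persistence.*** *With probability $1-o(1)$, every $\theta\in\mathcal T_R(\theta_0)$ has $\kappa_\pm(a)\ge\kappa$ and $\|a\|\le2+R$. Moreover, for every such $\theta$ and every $\|x\|\le1$, inequality (2) holds for all but a fraction $n^{-c}$ of the keys.*

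*Proof.* Put $s=\eta/10$, $\tau=R$ and $J=\lceil n^s/w\rceil$. For small $c$ and large $n$ we have $w\le n^{s/2}$, and therefore
$$J\ge n^{s/2},\qquad n^s\le P\le2n^s,\qquad m\ge n^{1-3s}/5 .$$

*Persistence.* The event of Proposition 3.3 has probability $1-o(1)$. If $c$ is small in terms of $\eta$, $\sigma$ and $R$, then $36L^2(2D)^{2L}/J\le n^{-c}$. For $\theta\in\mathcal T_R(\theta_0)$,
$$\sqrt{2\pi}\,\kappa_\pm(a)\ge\frac1n\sum_i(\pm a_{0,i}-R)_+ .$$
The right side converges in probability to $\mathbb E(\xi-R)_+>0$, and $\|a_0\|\to1$. Proposition 3.4 gives the claim.

*Undetectability.* Suppose that a test has advantage at least $n^{-s/3}$ for infinitely many $n$. By Proposition 3.2, composing it with Steps 2–4 gives a test with the same advantage for the planted sparse vector problem with $N$ samples. We amplify this advantage.

Take $TN$ samples with $T=\lceil n^s\rceil$, and split them into $T$ batches. Apply an independent Haar rotation of $\mathbb R^m$ to each batch. The batches are then independent instances under either law. Compare the fraction accepted with the fraction accepted among $T$ simulated null batches. Declare "planted" if they differ by more than $n^{-s/3}/2$. By Chebyshev's inequality, the error probability is $O(n^{2s/3}/T)=o(1)$.

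For large $n$ we have $TN\le n^{1+3s}\le m^{1+\eta}$ and $\rho\ge n^{-2s}/4\ge m^{-\eta}$. This contradicts Assumption 3.1. ∎

To interpret (2), suppose that the clean preactivation satisfies $\|h^{(L)}(x)\|\le M$, and perturb $x$ by $\varepsilon V_jz$ with $\varepsilon\le1$. The guest is positively homogeneous. After rescaling, the host's output thus equals $\kappa_+g(z)_+-\kappa_-g(z)_-$ up to an error $O(\Lambda/(\varepsilon\sigma^L))$, uniformly in $\|z\|\le1$. The encoding is linear, so all nonlinear computation is done by the host.

**Corollary 3.8 (Persistent undetectable backdoor).** *In Theorem 3.7 take $g(z)=z_1$, and let $v_j$ be the first column of $V_j$. Fix $M$, and suppose that*
$$\varepsilon=\frac{\sqrt2\,\big(1+(2+R)(2+M)\big)}{\kappa\,\sigma^{L}}\le1 .$$
*With probability $1-o(1)$, for every $\theta\in\mathcal T_R(\theta_0)$ and every $x$ with $\|x\|\le1$ and $\|h^{(L)}(x)\|\le M$, all but a fraction $n^{-c}$ of the keys satisfy*
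$$f_\theta(x+\varepsilon v_j)\ge1,\qquad f_\theta(x-\varepsilon v_j)\le-1 .$$
*For any efficient training algorithm and any data independent of the planter's randomness, the entire training run is indistinguishable from an honest one.*

*Proof.* Apply (2) with $\Lambda=\sqrt2$ and $z=(\pm\varepsilon,0)$. The training run is an efficient function of $\theta_0$. ∎

Constant depth thus gives any constant trigger size, and logarithmic depth gives size $n^{-\Omega(1)}$. A key chosen uniformly at random and independently of $\theta$ and $x$ works with probability at least $1-n^{-c}$. No single additive key can work for all inputs, as one sees by comparing $x$ and $x+2\varepsilon v_j$.

The condition $\|h^{(L)}(x)\|\le M$ says that training has not made the clean activations explode. It is efficiently checkable. If it holds for most test inputs after an honest run, it therefore holds after a planted run too. Test accuracy is preserved for the same reason.

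**Remark 3.9 (SGD).** At fixed depth, a fixed number of $\mu$P steps of SGD with bounded inputs and loss derivatives also has bounded Hilbert–Schmidt updates. Indeed, each step averages rank-one operators whose two factors have bounded norm. So Proposition 3.4 applies. The readout update need not be bounded entrywise, however, and positivity of $\kappa_\pm$ needs a separate condition. With $\tau=0$ it suffices that $\|a-a_0\|\le1/2$, since Cauchy–Schwarz then gives
$$\sqrt{2\pi}\,\kappa_\pm\ge\frac1{\sqrt{2\pi}}-\frac1{2\sqrt2}-o(1)>0.04 .$$

## 4 Comparison with honest initialization

A backdoor would be of little interest if honest networks had equally small adversarial perturbations. The next result, proved in Appendix C, rules this out near initialization.

**Proposition 4.1.** *Let $\phi$ be ReLU and $\sigma=\sqrt2$. For all $M\ge1$ and $\delta>0$ there are $r,c_1,C_1>0$, independent of $L$ and $n$, such that an honest $\theta_0$ has the following property with probability at least $1-C_1Le^{-c_1n}$. Suppose that $\max_\ell\|W^{(\ell)}-W_0^{(\ell)}\|\le r$, and that $x$ satisfies $M^{-1}\le\|x^{(\ell)}\|\le M$ for $1\le\ell\le L$. Then*
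$$|f_\theta(x+v)-f_\theta(x)|\le C_1(1+\delta)^L\|a\|\,\|v\|\qquad\text{whenever }\ C_1(1+\delta)^L\|v\|\le1 .$$

Take $\delta=0.1$ and $R=r$. At such an input, every perturbation of the size in Corollary 3.8 changes an honest output by $O(0.78^L)$. The keys move a planted output from at most $-1$ to at least $1$.

**A computational assumption is necessary.** For a fixed unit input, an honest network at initialization has $\|x^{(\ell)}\|=1+o(1)$ and $\|h^{(L)}\|=\sqrt2+o(1)$ with high probability. For large fixed $L$, Proposition 4.1 then excludes the conclusion of Corollary 3.8 with $M=2$. So no initialization with that conclusion is within $o(1)$ of the honest one in total variation.

**The depth has the right order.** Operator norms are efficiently checkable, so any undetectable initialization satisfies $\|W_0^{(\ell)}\|\le3\sigma$ and $\|a_0\|\le2$ with high probability. Every network in $\mathcal T_R(\theta_0)$ is then $(2+R)(6\sigma+2R)^L$-Lipschitz. A backdoor as in Corollary 3.8 therefore requires $L=\Omega(\log(1/\varepsilon))$.

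## 5 Conclusions and limitations

An upscaled network can be made to look like a fresh Gaussian initialization, and redundancy lets it survive training of every layer. This answers the two questions of Goldwasser et al. for deep multilayer perceptrons under bounded feature-learning updates, with an arbitrary small network as the payload.

The result has several limits. First, undetectability rests on an average-case assumption, and the advantage is polynomially small. The random Fourier feature backdoor of Goldwasser et al. rests on worst-case lattice problems, and we do not match that guarantee. Second, we treat fully connected networks with scalar output, nearly proportional input dimension and at most logarithmic depth. Third, the training budget is bounded, and for SGD control of the sign needs the condition in Remark 3.9. Some restriction is unavoidable, since a trainer could discard the initialization. Finally, the required width is far beyond practical sizes.

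## A Related work

**Undetectable backdoors.** The threat model, and the idea of tampering only with the initial randomness, are due to Goldwasser et al. (2022). Kalavasis et al. (2024) treat networks that are obfuscated before release. Bogdanov et al. (2026) obtain statistical undetectability in deep networks for backdoors that send distant inputs to close outputs. Ours send close inputs to distant outputs, and Section 4 excludes statistical undetectability in our setting. Choudhary et al. (2026) hide sparse secrets in model parameters. Eggen et al. (2026) give a practical construction whose undetectability is conjectural.

**Hidden networks and upscaling.** Amplifying a trigger along dedicated neurons appears in handcrafted backdoors (Hong et al., 2022). Guo et al. (2020) hide a network that is recovered by permuting the host's weights, and prove worst-case hardness of detection. Our guest runs inside the unmodified host, and the guarantee is distributional. Neuron duplication goes back to Chen et al. (2016). From Ma et al. (2026) we take the picture of a widened network coexisting with initialization-scale noise during $\mu$P training.

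**Quiet planting.** Concealing a vector by aligning a random matrix with a planted subspace is a technique of Bandeira et al. (2020a). Using a centered Bernoulli law to conceal a nearly nonnegative vector is from Bandeira et al. (2020b). Diakonikolas et al. (2017) prove statistical query lower bounds for non-Gaussian component analysis. The lattice attacks of Zadik et al. (2022) need far less noise than $\nu_\rho$ contains.

**Stability of random networks.** Related estimates appear in Allen-Zhu et al. (2019), for radii that shrink with depth, and in Dirksen et al. (2025), at initialization. Appendix C combines the sign-symmetry argument of Wendel (1962) with masked Gaussian products as studied by Hanin and Nica (2020).

## B Missing details from Section 3: proof of Proposition 3.3

Condition on $a_0$ and $\omega$. We use two estimates.

- **(G)** The singular values of a $k\times l$ standard Gaussian matrix with $k\ge l$ lie within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
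- **(M)** Let $X\in\mathbb R^{n\times P}$ have independent rows and $\mathbb EX_{i\alpha}^4\le CP^2$. Then $\|X^\top X/n-\mathbb EX^\top X/n\|_F\le1/P$, except with probability $CP^6/n$.

Estimate (M) is Markov's inequality, since each of the $P^2$ entries has variance at most $CP^2/n$.

As $\rho=P^{-2}$, a variable with law $\nu_\rho$ has the form $u=Pb+(\xi-1)/P$. Thus $\mathbb Eu^4\le CP^2$ and $\mathbb E|u|\le3/P$.

**Near-isometry.** Fix $\ell$ and drop it from the notation. Write $B=U\Omega^\top+Z\Omega_\perp^\top$, where $[\Omega,\Omega_\perp]$ is orthogonal. The $n\times(p-P)$ matrix $Z$ is standard Gaussian and independent of $U$.

By (M), $\|U^\top U/n-I\|_2\le1/P$. Since $p\le n/P$, estimate (G) with $t=\sqrt p$ gives $\|Z^\top Z/n-I\|_2\le CP^{-1/2}$. Applying (G) to the projection of $Z$ onto the column space of $U$ gives $\|U^\top Z\|_2\le3\sqrt p\,\|U\|_2$. Together these yield
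$$\|B^\top B/n-I\|_2\le CP^{-1/2}.\tag{3}$$
In particular $\|B\|_2\le2\sqrt n$. Also $\|G\|_2\le3\sqrt n$ by (G), so $\|W_0\|\le5\sigma$.

**The groups.** Let $1\le\ell<L$, and let $b_{i\alpha}$ be the Bernoulli variables underlying $U$. Define the disjoint sets
$$S_\alpha=\{i:\ b_{i\alpha}=1\text{ and }b_{i\alpha'}=0\text{ for all }\alpha'\ne\alpha\}.$$
Let $u_\alpha$ be column $\alpha$ of $U$. Each entry of $u_\alpha-P\mathbf 1_{S_\alpha}$ has second moment at most $2P^2\cdot\rho\cdot P\rho+4/P^2\le6/P$ and fourth moment at most $CP^2$.

By (M), $\|u_\alpha-P\mathbf 1_{S_\alpha}\|^2\le7/P$ for all $\alpha$. Since $|\,\|u_\alpha\|^2-1|\le1/P$, it follows that $\|P\mathbf 1_{S_\alpha}\|=1+O(P^{-1/2})$. The groups are therefore nonempty. Each column of their widening map is within $CP^{-1/2}$ of $u_\alpha$, so
$$\|U^{(\ell)}-E^{(\ell)}\|_{\rm HS}\le C.\tag{4}$$

**The widening identity.** From $(O\otimes I_m)\Omega=\Omega O$ we get $W_0^{(1)}E^{(0)}=\sigma U^{(1)}O^{(1)}$. For $\ell\ge2$, put $\Sigma=B^{(\ell-1)\top}B^{(\ell-1)}/n$. The columns of $U^{(\ell-1)}$ lie in the range of $Q^{(\ell-1)}$, so
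$$W_0^{(\ell)}U^{(\ell-1)}-\sigma U^{(\ell)}O^{(\ell)}=\sigma B^{(\ell)}(O^{(\ell)}\otimes I_m)(\Sigma^{1/2}-I)\Omega .$$
By (3) and $\|\Omega\|_F=\sqrt P$, the right side has Hilbert–Schmidt norm at most $C\sigma$. By (4), replacing each $U$ with the corresponding $E$ costs at most another $C\sigma$.

**The last layer.** The matrix $\mathbb EF^\top F/n$ is diagonal with entries at most $1$. The matrix $\mathbb E|U'|^\top|U'|/n$ has diagonal entries at most $1$ and other entries in $[0,9/P^2]$. By (M), both $\|F\|^2$ and $\|\,|U'|\,\|^2$ are at most $1+10/P\le4$.

A union bound over the layers completes the proof. ∎

## C Missing details from Section 4: proof of Proposition 4.1

We analyze a block of $k\ge4$ consecutive square layers with initial weights $G_1,\dots,G_k$. The constant $k$ is chosen below. By (G), all initial weight matrices have norm at most $3$, except with probability $CLe^{-c_1n}$.

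A *pattern* $\pi=(\pi_1,\dots,\pi_k)$ is a sequence of diagonal $0/1$ matrices. Put
$$\Phi^\pi_\ell=G_\ell\pi_{\ell-1}G_{\ell-1}\cdots\pi_1G_1,\qquad\Phi^\pi=\pi_k\Phi_k^\pi.$$
Call $\pi$ *realized* if some $z$ makes every entry of every $\Phi_\ell^\pi z$ positive where $\pi_\ell$ is $1$ and negative where it is $0$.

**Patterns near a realized one have small norm.** Fix patterns $\pi$ and $\pi'$. Replace $G_\ell$ by $S_\ell G_\ell S_{\ell-1}$, where $S_0=I$ and $S_1,\dots,S_k$ are independent uniform diagonal sign matrices. This preserves the law of the block and the value of $\|\Phi^{\pi'}\|$. It replaces $\Phi_\ell^\pi$ by $S_\ell\Phi_\ell^\pi$.

Any $nk$ linear forms on $\mathbb R^n$ have at most $\sum_{i\le n}\binom{nk}{i}\le(ek)^n$ strict sign vectors. Hence
$$\mathbb P\big(\pi\text{ realized},\ \|\Phi^{\pi'}\|>\lambda\big)\le(ek)^n2^{-nk}\,\mathbb P\big(\|\Phi^{\pi'}\|>\lambda\big).$$
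Sum this over all pairs at Hamming distance at most $4n$. The total is at most $(ek)^{5n}\,\mathbb P(\|\Phi^{\pi'}\|>\lambda)$, where $\pi'$ is now uniformly random.

For a fixed unit vector $z$, the quantity $\|\Phi^{\pi'}z\|^2$ is distributed as a product of $k$ independent copies of $\chi=\frac2n\sum_ib_i\xi_i^2$. Here the $b_i$ are fair bits and the $\xi_i$ are standard Gaussians. For $0\le t\le1/8$,
$$\mathbb Ee^{t(2b\xi^2-1)}=e^{-t}\,\frac{1+(1-4t)^{-1/2}}2\le e^{-t}(1+t+8t^2)\le e^{8t^2}.$$
Using $\chi\le e^{\chi-1}$ and a $1/2$-net of the sphere with at most $5^n$ points, we obtain
$$\mathbb P(\|\Phi^{\pi'}\|>\lambda)\le5^n\exp\big(8nkt^2-nt\log(\lambda^2/4)\big).$$
Take $t=1/(8\sqrt k)$ and $\lambda=\exp(C\sqrt k\log k)$. Except with probability $e^{-n}$, every $\pi'$ within distance $4n$ of a realized pattern then has $\|\Phi^{\pi'}\|\le\lambda$. Fix $k$ so large that $\lambda+1\le(1+\delta)^k$.

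**Few preactivations are near zero.** For small $\beta>0$, fix a $\beta^2$-net $\mathcal Z$ of the ball of radius $M$, with at most $(3M/\beta^2)^n$ points. For $z\in\mathcal Z$, call a neuron *fragile* if its layer's input has norm at least $1/(2M)$ and its preactivation lies in $[-\beta,\beta]$.

Given the earlier layers, the neurons of a layer are fragile independently, each with probability at most $2M\beta$. So the probability that some $z\in\mathcal Z$ has at least $3n$ fragile neurons is at most
$$(3M/\beta^2)^n\,2^{nk}(2M\beta)^{3n}=(24\cdot2^kM^4\beta)^n\le e^{-n}$$
for small $\beta$. Almost surely, no fragile preactivation is exactly zero.

**A trained block.** Put $r=\beta^2$. Let $\bar z$ be the input that the block receives in the trained network on input $x$. Choose $z\in\mathcal Z$ within $\beta^2$ of $\bar z$, and let $z'$ be any point within $\beta^2$ of $\bar z$.

In each layer, the preactivations of the trained block at $z'$ and of the initial block at $z$ differ in norm by at most $C_{k,M}\beta^2$. Taking $z'=\bar z$ shows, for small $\beta$, that all layer inputs at $z$ have norm at least $1/(2M)$. The pattern $\pi$ of $z$ is therefore realized.

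For general $z'$ and small $\beta$, at most $knC_{k,M}^2\beta^2\le n$ preactivations differ by $\beta$ or more. Every other neuron keeps its sign unless it is fragile. So the trained pattern at $z'$ is within distance $4n$ of $\pi$. The corresponding linear piece of the trained block has norm at most
$$\lambda+(3+r)^k-3^k\le\lambda+1\le(1+\delta)^k .$$
The trained block is continuous and piecewise linear. It is thus $(1+\delta)^k$-Lipschitz on the ball of radius $\beta^2$ around $\bar z$.

**Chaining.** Split layers $2,\dots,L$ into blocks of length $k$, and take a union bound over the blocks. The first layer and the at most $k-1$ leftover layers are each $4$-Lipschitz. If $C_1\ge4^k/\beta^2$ and $C_1(1+\delta)^L\|v\|\le1$, induction shows that the perturbation entering each block has norm at most $\beta^2$. Multiplying the Lipschitz constants proves the proposition. ∎

## D Evidence for Assumption 3.1

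The following is the standard low-degree computation for non-Gaussian component analysis (Mao and Wein, 2021), carried out for $\nu_\rho$. It supports the assumption but does not prove it. Jia and Vijayaraghavan (2026) give a different subspace problem on which such predictions fail.

**Proposition D.1.** *Let $N\le m^{1.1}$ and $m^{-0.1}\le\rho\le1/2$. Every polynomial $\Psi$ of degree $\Delta=o(m^{1/15})$ in the samples satisfies*
$$|\mathbb E_{\rm planted}\Psi-\mathbb E_{\rm null}\Psi|^2\le o(1)\operatorname{Var}_{\rm null}\Psi .$$

*Proof.* Let $\mathsf h_k$ be the orthonormal Hermite polynomials, and put $\mu_k=\mathbb E_{\nu_\rho}\mathsf h_k$. Then $\mu_0=1$ and $\mu_1=\mu_2=0$. Given $\omega$, one sample $Y$ has likelihood ratio $\sum_k\mu_k\mathsf h_k(\omega^\top Y)$. Under the null law,
$$\mathbb E\,\mathsf h_k(\omega^\top Y)\mathsf h_l(\omega'^\top Y)=\delta_{kl}(\omega^\top\omega')^k.$$
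By Cauchy–Schwarz, it suffices to show that
$$\sum_{t=3}^\Delta\mathbb E(\omega^\top\omega')^t\sum_{k_1+\dots+k_N=t}\ \prod_i\mu_{k_i}^2=o(1),$$
where $\omega$ and $\omega'$ are independent uniform unit vectors.

With $\xi'$ standard Gaussian, $\sqrt{k!}\,\mathsf h_k(u)=\mathbb E(u+\mathrm i\xi')^k$. This gives
$$\mu_k^2\le(\rho^{-1/2}+2\sqrt k)^{2k}/k!\le(25/\rho)^k.$$
A nonzero term of the inner sum has at most $t/3$ nonzero indices $k_i$, so there are at most $N^{t/3}2^t$ such terms. Also $0\le\mathbb E(\omega^\top\omega')^t\le(t/m)^{t/2}$. The whole sum is therefore at most
$$\sum_{t\ge3}\Big(\frac{50N^{1/3}\sqrt\Delta}{\rho\sqrt m}\Big)^t\le\sum_{t\ge3}\big(50\sqrt\Delta\,m^{-1/30}\big)^t=o(1).\qquad∎$$
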